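# An Exact Condition for Generic Global Identifiability of Consensus Networks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input consensus networks on trees with at least three nodes and unknown positive edge weights. Nabavi, Chakrabortty and Khargonekar showed that $\ell$ suitably placed sensors identify the weights, where $\ell$ is the number of non-input leaves. We give a necessary and sufficient condition for generic weights. With input node $r$ and any nonempty sensor set $S$, a generic weight vector is globally identifiable if and only if the identity is the only automorphism of the tree that preserves every pair $\{r,s\}$, $s\in S$. This gives the minimum number of sensors for generic weights on every tree. Unless the tree is a path driven at one end and measured only at the other, generic data also determine the weighted tree up to isomorphism among all positively weighted trees. For arbitrary positive weights we weaken the known sufficient condition, saving one sensor at every node that has both a leaf child and a non-leaf child.

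## I. Introduction

The edge weights of a consensus network often have to be inferred from the response of a few nodes to an external input. Before choosing an estimation method, one needs to know whether these responses determine the weights at all.

Which nodes must be measured? For a tree rooted at its input node, Nabavi, Chakrabortty and Khargonekar [1, Theorem 1] proved that it suffices to measure the root and all but one child of every node; see also [2]. This works for all positive weights and uses one sensor per non-input leaf. We improve their theorem in two ways.

1. **For all positive weights**, every node may have two unmeasured children, provided exactly one of them is a leaf (Theorem 1). On a comb driven at the end of its spine, this reduces the number of sensors from the number of teeth to one.
2. **For generic weights**, we characterize all sensor sets that work (Theorem 2 and Corollary 1) and find a smallest one (Proposition 2). In particular, if the tree has no symmetry, one sensor at any node suffices, however far it is from the input.

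The two settings really differ. Take a path on five nodes, drive its middle node, and measure the middle node and both ends. The weight vectors $(1,1,2,\frac12)$ and $(\frac12,2,1,1)$ both give

$$
H_{\rm middle}(z)=\frac{z^2+3z+1}{z(z+1)(z+5)},\qquad H_{\rm left}(z)=H_{\rm right}(z)=\frac{1}{z(z+1)(z+5)}. \tag{1}
$$

Yet by Corollary 1, these sensors identify almost every weight vector.

The closest later result is due to van Waarde, Tesi and Camlibel [3]. They identify a symmetric state matrix with positive edge entries when the nodes that are both driven and measured form a zero forcing set. Burgarth and Maruyama [4] had used the same propagation rule for spin networks. On a tree, the condition of [3] requires at least half as many inputs as there are leaves. With one input, it covers only a path driven at an end. The reconstruction theorems of [5], [6] use data on a whole boundary, and the generic theory of [7] treats directed networks in which every node is driven.

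Our results depend on both the symmetry and the zero row sums of the Laplacian. If the two directions of each edge have independent weights, a tree with one input and one output is generically locally identifiable only when these nodes are equal or adjacent [8]. If the diagonal is free, every rooted tree realizes every strictly interlacing pair of spectra of the appropriate sizes [9], so the response at the root cannot reveal the shape of the tree.

Sections II and III fix the notation and the problem. Section IV treats arbitrary positive weights, and Section V treats generic weights. Section VI gives examples, Section VII discusses the exceptional path, and Section VIII concludes.

## II. Preliminaries

Let $T=(V,E)$ be a tree with $n$ nodes, positive edge weights $W=(w_e)_{e\in E}$, and Laplacian

$$
L=\sum_{ij\in E}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^{\top}.
$$

We write $L[X]$ for the principal submatrix indexed by $X$, and $\mathbf 1$ for the all-ones vector. An *isomorphism of weighted trees* preserves edges and their weights. An *automorphism of $T$* is only required to preserve edges.

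Root $T$ at a node $r$. The subtree formed by a node $v$ and its descendants is $T_v$. A *leaf* is a non-root node without children. For $c\ne r$, let $w_c$ be the weight of the edge from $c$ to its parent. This edge together with $T_c$ is the *branch* at $c$. The matrix $M_c=L[T_c]$ is the Laplacian of $T_c$ plus $w_c\mathbf e_c\mathbf e_c^{\top}$, and is positive definite.

The vector $\mathbf e_v$ is *cyclic* for a symmetric $k\times k$ matrix $M$ if

$$
\det[\mathbf e_v,M\mathbf e_v,\dots,M^{k-1}\mathbf e_v]\neq0 .
$$

Equivalently, $M$ has simple eigenvalues and no eigenvector vanishes at $v$. This holds exactly when $[(zI+M)^{-1}]_{vv}$ has $k$ distinct poles. Adding a multiple of $\mathbf e_v\mathbf e_v^{\top}$ to $M$ preserves cyclicity of $\mathbf e_v$.

## III. Problem Formulation

For an input node $r$ and a nonempty sensor set $S\subseteq V$, consider

$$
\dot x=-Lx+\mathbf e_r u,\qquad x(0)=0,
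$$

with outputs $x_s$, $s\in S$. The transfer function from $u$ to $x_v$ is

$$
H_v(z)=[(zI+L)^{-1}]_{vr}.
$$

**Definition 1** ([1], [10]). The vector $W$ is *globally identifiable* from $S$ if no other positive weight vector on $T$ gives the same functions $H_s$, $s\in S$.

**Definition 2.** The vector $W$ is *generic* if its entries are algebraically independent over $\mathbb Q$.

Almost every positive weight vector is generic. In our generic results, only the true weights are assumed generic. Competing weights may be any positive numbers. Quantities that belong to a competing network carry a prime.

## IV. Sensor Placement for Arbitrary Positive Weights

### A. Main Result

For $c\neq r$ and any node $v$, define

$$
g_c=[(zI+M_c)^{-1}]_{cc},\qquad y_c=w_c-w_c^2g_c,\qquad Y_v=\sum_{c\text{ child of }v}y_c .
$$

Let $\phi_k$ be an orthonormal eigenbasis of $M_c$, with eigenvalues $\lambda_k>0$. Define the measures

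$$
\mu_c=\sum_k(\mathbf 1^{\top}\phi_k)^2\,\delta_{\lambda_k},\qquad \nu_v=\sum_{c\text{ child of }v}\mu_c .
$$

Equation (2) below is the classical branched continued fraction of a tree; compare [9].

**Lemma 1.** *If $c$ is a child of $v$, then*

$$
H_r=\frac1{z+Y_r},\qquad g_c=\frac1{z+w_c+Y_c},\qquad H_c=w_cg_cH_v. \tag{2}
$$

*Moreover,*

$$
\int d\mu_c=|T_c|,\qquad \int\lambda\,d\mu_c=w_c,\qquad \int\lambda^2\,d\mu_c=w_c^2, \tag{3}
$$

$$
y_c(z)=\int\Big(\lambda-\frac{\lambda^2}{z+\lambda}\Big)\,d\mu_c(\lambda). \tag{4}
$$

*Proof.* The first two identities in (2) follow by taking the Schur complement of the blocks that belong to the children's subtrees. For the third, let $H=(H_i)_{i\in V}$. The rows of $(zI+L)H=\mathbf e_r$ indexed by $T_c$ read

$$
(zI+M_c)H|_{T_c}=w_cH_v\mathbf e_c .
$$

Next, $M_c\mathbf 1=w_c\mathbf e_c$. The integrals in (3) equal $\mathbf 1^{\top}M_c^j\mathbf 1$ for $j=0,1,2$, which gives their values. Also $w_c\phi_k(c)=\lambda_k\mathbf 1^{\top}\phi_k$. Hence $w_c^2g_c=\int\lambda^2(z+\lambda)^{-1}d\mu_c$, which proves (4). ∎

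By (4), $y_c$ and $\mu_c$ determine each other, and so do $Y_v$ and $\nu_v$. The function $y_c$ also determines $w_c=y_c(\infty)$, then $g_c$, and then $Y_c$ by (2).

**Lemma 2.** *Let $a$ be a leaf and let $b\neq r$ be a non-leaf. For all positive weights, $y_a+y_b$ determines $y_a$ and $y_b$.*

*Proof.* The sum determines $\mu_a+\mu_b$. By (3), it therefore determines $w_a+w_b$ and $w_a^2+w_b^2$, and so the unordered pair $\{w_a,w_b\}$. Since $\mu_a=\delta_{w_a}$, it suffices to decide which member of the pair is $w_a$.

We claim that $\mu_b(\{w_b\})<1$. Otherwise, the identity $\int\lambda\,d\mu_b=w_b$ and the positivity of the eigenvalues force $\mu_b=\delta_{w_b}$. Then $|T_b|=1$, a contradiction.

Thus, if $w_a\ne w_b$, then $w_a$ is the only member of the pair at which $\mu_a+\mu_b$ has mass at least one. If $w_a=w_b$, there is nothing to decide. ∎

**Algorithm 1** (placement for all positive weights).

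1. At every node that has leaf children, place sensors on all but one of them.
2. At every node that has non-leaf children, place sensors on all but one of them.
3. Place a sensor at $r$, unless a leaf child of $r$ already has one.

**Theorem 1.** *Suppose that*

*(i) $S$ contains $r$ or a leaf child of $r$, and*

*(ii) every node has at most one leaf child outside $S$ and at most one non-leaf child outside $S$.*

*Then every positive weight vector on $T$ is globally identifiable from $S$.*

The hypotheses hold for Algorithm 1 and for every placement produced by the algorithm of [1].

*Proof.* We show by induction from the root that the data determine every $H_v$, every $Y_v$, and every weight.

**Step 1: the root.** If $r\in S$, then $H_r$ is given. If a leaf child $a$ of $r$ lies in $S$, then $H_a=w_aH_r/(z+w_a)$. Since $zH_r\to1$ as $z\to\infty$, we obtain $w_a=\lim z^2H_a$ and then $H_r$. In both cases (2) gives $Y_r$.

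**Step 2: measured children.** Suppose that $H_v$ and $Y_v$ are determined. For a child $c\in S$, we know $H_c/H_v=w_cg_c$. Since $zg_c\to1$, this determines $w_c$, $g_c$ and $y_c$.

**Step 3: unmeasured children.** Subtracting the functions found in Step 2 from $Y_v$ leaves the sum of $y_c$ over the unmeasured children. By (ii), either this sum has at most one term, or Lemma 2 separates its two terms. So $y_c$ is determined for every child $c$. Lemma 1 then gives $w_c$, $Y_c$ and $H_c$. ∎

### B. Number of Sensors Needed

Let $\ell$ be the number of leaves. Let $m$ be the number of nodes that have both a leaf child and a non-leaf child.

**Proposition 1.** *Let $n\ge2$. Algorithm 1 uses $\ell-m-1$ sensors if $r$ has at least two leaf children, and $\ell-m$ sensors otherwise. If no node has two non-leaf children, this exceeds the minimum needed for all positive weights by at most one.*

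*Proof.* Let $v$ have $a_v$ leaf children and $b_v$ non-leaf children. Summing over the nodes that have children,

$$
\ell=1+\sum_v(a_v+b_v-1).
$$

The first two steps of the algorithm place $(a_v-1)^++(b_v-1)^+$ sensors on the children of $v$, where $x^+=\max(x,0)$. This equals $a_v+b_v-2$ if both numbers are positive, and $a_v+b_v-1$ otherwise. The count follows.

Exchanging the weights of two unmeasured sibling leaves changes no output. So at least $\sum_v(a_v-1)^+$ sensors are necessary, which proves the last claim. ∎

## V. An Exact Condition for Generic Weights

### A. Main Result

By (3), the measure of each branch has integer total mass. We use this to separate branches that contain no sensor. Call $W$ *nonresonant* on the rooted tree $T$ if the following hold at every node $v$.

- **(N1)** The measure $\nu_v$ has exactly $|T_v|-1$ atoms.
- **(N2)** Every set of atoms of $\nu_v$ with integer total mass is a union of supports of measures $\mu_c$, with $c$ a child of $v$.

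Since $\mu_c$ has at most $|T_c|$ atoms, (N1) implies that these supports are disjoint.

Part (a) of the next lemma is essentially known [11]. We include a short proof.

**Lemma 3.** *Let $W$ be generic. Then (a) every $\mathbf e_v$ is cyclic for $L$, and (b) $W$ is nonresonant for every choice of root.*

*Proof.* (a) Root the tree at $v$. The determinant that defines cyclicity is an integer polynomial in $W$, so it suffices to find one weight vector at which it is nonzero. We use induction on $n$, the case $n=1$ being trivial.

For each child $c$ of $v$, choose positive weights on $T_c$ for which $\mathbf e_c$ is cyclic, and any $w_c>0$. Then $\mathbf e_c$ is cyclic for $M_c$, so $\mu_c$ has $|T_c|$ atoms. Rescale the branches so that their spectra are disjoint. By (4),

$$
z+Y_v=z+\text{const}-\sum_{k=1}^{n-1}\frac{\rho_k}{z+\lambda_k},
$$

with $\rho_k>0$ and distinct $\lambda_k$. This function increases from $-\infty$ to $+\infty$ on each of the $n$ real intervals cut out by its poles. Its reciprocal $[(zI+L)^{-1}]_{vv}$ therefore has $n$ distinct poles.

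(b) Fix $v$, with children $c_1,\dots,c_q$. By (a), applied to the subtrees, $\mu_{c_i}$ has $|T_{c_i}|$ atoms. For $i\neq j$, the resultant of the characteristic polynomials of $M_{c_i}$ and $M_{c_j}$ is an integer polynomial in $W$. Rescaling one branch shows that it is not the zero polynomial. Hence the spectra are disjoint, and (N1) holds.

Call a subset $A_i$ of the spectrum of $M_{c_i}$ *nontrivial* if it is neither empty nor the whole spectrum. Put

$$
\Pi=\prod_{(A_1,\dots,A_q)}\ \prod_{j=0}^{n}\Big(\sum_{i=1}^q\mu_{c_i}(A_i)-j\Big),
$$

where the first product runs over the tuples with at least one nontrivial member. To prove (N2), we must show that $\Pi\ne0$.

The mass of a simple eigenvalue $\lambda$ of $M=M_{c_i}$ is

$$
\frac{\mathbf 1^{\top}\operatorname{adj}(\lambda I-M)\mathbf 1}{\operatorname{tr}\operatorname{adj}(\lambda I-M)}.
$$

Also, $\Pi$ is symmetric in the eigenvalues of each $M_{c_i}$. Thus $\Pi$ is a rational function of $W$ over $\mathbb Q$, defined wherever each $M_{c_i}$ has simple spectrum. It suffices to find one such point with $\Pi\neq0$.

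Fix positive weights inside each $T_{c_i}$ for which $\mathbf e_{c_i}$ is cyclic. For every $w_{c_i}>0$, all eigenvalues of $M_{c_i}$ are then simple and have positive mass. As $w_{c_i}\to0$, the lowest eigenvector tends to the normalized constant vector. So the total mass $\varepsilon_i$ of the other eigenvalues tends to zero. Once $\varepsilon_i<\frac12$, every nontrivial $A_i$ satisfies

$$
0<\operatorname{dist}(\mu_{c_i}(A_i),\mathbb Z)\le\varepsilon_i .
$$

Let $d_i$ be the least of these distances, with $d_i=1$ if $c_i$ is a leaf. Choose $w_{c_1},w_{c_2},\dots$ successively, so small that $\varepsilon_i<\frac12$ and $\sum_{j>i}\varepsilon_j<d_i$ for all $i$. If $A_i$ is the first nontrivial member of a tuple, the total mass of that tuple is at distance at least $d_i-\sum_{j>i}\varepsilon_j>0$ from $\mathbb Z$. Hence $\Pi\ne0$. ∎

**Lemma 4.** *Let $W$ be nonresonant on a tree $T$ with root $r$. Let $(T',W')$ be any positively weighted tree with root $r'$. If $Y_r=Y'_{r'}$, then some isomorphism of weighted trees from $T$ to $T'$ maps $r$ to $r'$.*

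*Proof.* We use induction on $n$. We have $\nu_r=\nu'_{r'}$, and comparing total masses shows that $T'$ has $n$ nodes. This settles the case $n=1$.

By (N1), the common measure has $n-1$ atoms. So the measures $\mu'_b$, for the children $b$ of $r'$, have disjoint supports. Each has integer total mass. By (N2),

$$
\mu'_b=\sum_{c\in A_b}\mu_c,
$$

where the nonempty sets $A_b$ partition the children of $r$. Now (3) gives

$$
\Big(\sum_{c\in A_b}w_c\Big)^2=(w'_b)^2=\sum_{c\in A_b}w_c^2 .
$$

The weights are positive, so $A_b$ has a single element $c$. Then $y_c=y'_b$, and hence $w_c=w'_b$ and $Y_c=Y'_b$. The weights on $T_c$ are nonresonant, so the induction hypothesis applies to each pair $T_c$, $T'_b$. Combining the resulting isomorphisms proves the lemma. ∎

Lemma 4 handles a sensor at the input. For a sensor elsewhere, we must separate the weights on the input–output path from the others. We do this with *non-archimedean absolute values*, that is, absolute values on a field satisfying $\|x+y\|\le\max(\|x\|,\|y\|)$. Such an absolute value is *trivial* on a subfield if it equals one on all nonzero elements of that subfield. We use three standard facts (see [12]).

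- On a field of rational functions, $\|F/G\|=2^{\deg F-\deg G}$, with total degrees, is a non-archimedean absolute value. We call it the *degree absolute value*.
- A non-archimedean absolute value extends to every finitely generated extension field.
- If it is trivial on a subfield, it is trivial on every algebraic extension of that subfield.

The next lemma is a form of the Newton polygon argument.

**Lemma 5.** *Let $\|\cdot\|$ be a non-archimedean absolute value on a field $K\supseteq\mathbb Q$, trivial on $\mathbb Q$. Let $x_1,\dots,x_k\in K$ be nonzero, and let*

$$
p(z)=\sum_{F\subseteq\{1,\dots,k\}}\gamma_F\,z^{k-|F|}\prod_{i\in F}x_i,
$$

*where all $\gamma_F$ are nonzero rational numbers. Then the multiset $\{\|x_1\|,\dots,\|x_k\|\}$ depends only on $p$ and $\|\cdot\|$.*

*Proof.* Write $p=\sum_jp_jz^j$, and let $t>0$ differ from all $\|x_i\|$. The quantity $t^{k-|F|}\prod_{i\in F}\|x_i\|$ has the unique maximizer $F=\{i:\|x_i\|>t\}$. A sum with a unique largest term has the absolute value of that term. Hence

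$$
\max_j\|p_j\|\,t^j=\prod_{i=1}^k\max(t,\|x_i\|).
$$

The left side depends only on $p$. Locally, the right side is a monomial in $t$ whose exponent counts the indices with $\|x_i\|<t$. These counts determine the multiset. ∎

Call $(T,r,S)$ *exceptional* if $S=\{s\}$ and $T$ is a path with ends $r$ and $s$.

**Theorem 2.** *Let $n\ge3$, let $W$ be generic, and let $S$ be a nonempty sensor set such that $(T,r,S)$ is not exceptional. Let $(T',W')$ be any positively weighted tree whose node set contains $r$ and $S$. The following are equivalent.*

*(i) $H'_s=H_s$ for every $s\in S$.*

*(ii) There is an isomorphism of weighted trees $\sigma:(T,W)\to(T',W')$ with $\sigma(\{r,s\})=\{r,s\}$ for every $s\in S$.*

*Proof.* Since $(zI+L)^{-1}$ is symmetric, (ii) implies (i).

Assume (i). As $zH_s(z)\to1/n$ when $z\to0$, the tree $T'$ has $n$ nodes. The case $S=\{r\}$ follows from (2) and Lemmas 3 and 4.

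In Steps 1–4, let $S=\{s\}$ with $s\ne r$. Let $P$ be the path from $r$ to $s$ in $T$. Write $W=(\alpha,\beta)$, where $\alpha=(\alpha_1,\dots,\alpha_d)$ lists the weights on $P$. The list $\beta$ is nonempty because the configuration is not exceptional. Define $P'$, $\alpha'$ and $\beta'$ in the same way.

**Step 1: two polynomials agree.** Put

$$
\chi=\det(zI+L),\qquad D=\det(zI+L[V\setminus P]).
$$

Multiply the identities (2) along $P$, and express $H_r$ and each $g_c$ by Cramer's rule. The determinants telescope to give

$$
H_s=\alpha_1\cdots\alpha_d\,\frac{D}{\chi}. \tag{5}
$$

By Lemma 3(a), $L$ has simple eigenvalues and no eigenvector vanishes at $r$ or $s$. So $H_s$ has $n$ distinct poles. Formula (5) also holds for $T'$, with a denominator of degree $n$. Since $\chi,\chi',D,D'$ are monic, we conclude that $P'$ has $d$ edges and

$$
\chi=\chi',\qquad D=D',\qquad \alpha_1\cdots\alpha_d=\alpha'_1\cdots\alpha'_d. \tag{6}
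$$

**Step 2: the two groups of weights decouple.** Let $N$ be an oriented incidence matrix of $T$. Let $N_0$ be its submatrix indexed by the nodes and edges outside $P$. Then

$$
\chi/z=\det\big(zI+\operatorname{diag}(W)N^{\top}N\big),\qquad D=\det\big(zI+\operatorname{diag}(\beta)N_0^{\top}N_0\big).
$$

The columns of $N$ are independent. The matrix $N_0$ is nonsingular, since it is the reduced incidence matrix of the tree $T/P$ obtained by contracting $P$. Thus all principal minors of $N^{\top}N$ and $N_0^{\top}N_0$ are positive integers. Expanding the determinants in principal minors shows that both polynomials have the form required by Lemma 5. The same holds for $T'$.

Let $K=\mathbb Q(W,W')$, and take any non-archimedean absolute value on $K$ that is trivial on $\mathbb Q$. By (6) and Lemma 5, $W$ and $W'$ have the same multiset of absolute values, and so do $\beta$ and $\beta'$. Removing the second multiset from the first, we get

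$$
\{\|\alpha_i\|\}=\{\|\alpha'_i\|\},\qquad \{\|\beta_j\|\}=\{\|\beta'_j\|\}\qquad\text{as multisets.} \tag{7}
$$

Suppose that some $\alpha'_i$ were transcendental over $\mathbb Q(\alpha)$. Take the degree absolute value in the variable $\alpha'_i$ on $\mathbb Q(\alpha)(\alpha'_i)$, and extend it to $K$. Then $\|\alpha'_i\|=2$ while every $\|\alpha_j\|=1$, contradicting (7). The same argument applies to $\beta'$. Therefore

$$
\alpha'\text{ is algebraic over }\mathbb Q(\alpha),\qquad \beta'\text{ is algebraic over }\mathbb Q(\beta). \tag{8}
$$

**Step 3: the side branches agree.** A *side branch* is a branch at a node outside $P$ whose parent lies on $P$. For $p\in P$, let $Z_p$ be the sum of the functions $y_c$ of the side branches attached at $p$. Let $L_P$ be the Laplacian of the weighted path $P$ alone. Taking a Schur complement gives

$$
\chi/D=\det\big(L_P+\operatorname{diag}(z+Z_p)_{p\in P}\big). \tag{9}
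$$

Fix a positive rational number $z$. The right side of (9) is a polynomial of degree $d$ in $\alpha$, with coefficients in $\mathbb Q(\beta)$. By the matrix-tree theorem, its part of degree $d$ is

$$
\alpha_1\cdots\alpha_d\sum_{p\in P}(z+Z_p).
$$

The corresponding expansion holds for $T'$.

Take the degree absolute value in the variables $\alpha$ on $\mathbb Q(\beta)(\alpha)$, and extend it to $K$. By (8), it is trivial on $\mathbb Q(\beta,\beta')$. By (7), $\|\alpha_i\|=\|\alpha'_i\|=2$ for all $i$. Equate the two expansions of (9) and divide by the common product in (6). All terms of lower degree then have absolute value at most $\frac12$, so

$$
\Big\|\sum_{p\in P}Z_p(z)-\sum_{p\in P'}Z'_p(z)\Big\|\le\tfrac12 .
$$

This difference lies in $\mathbb Q(\beta,\beta')$, so it is zero. Since $z$ was an arbitrary positive rational number, $\sum Z_p=\sum Z'_p$ as rational functions.

These sums are the functions $Y$ at the contracted nodes of $T/P$ and $T'/P'$. The weights $\beta$ of $T/P$ are generic. By Lemmas 3 and 4, the side branches of $T$ and $T'$ can therefore be matched in isomorphic pairs, with all weights preserved.

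Number the pairs $1,\dots,q$, where $q\ge1$. Let $\eta_j$ be the common function $y_c$ of pair $j$. Let $p_j\in P$ and $p'_j\in P'$ be its attachment nodes.

**Step 4: the paths and attachment nodes agree.** Again fix a positive rational $z$. By (2),

$$
y_c=\frac{w_c(z+Y_c)}{z+w_c+Y_c},
$$

which is not constant in $w_c$. So $\eta_1(z),\dots,\eta_q(z)$ are nonconstant rational functions over $\mathbb Q$ of disjoint sets of entries of $\beta$. Hence they are algebraically independent over $\mathbb Q(\alpha)$. By (8), they are also algebraically independent over $\mathbb Q(\alpha,\alpha')$.

We may thus replace them by indeterminates $t_j$ in the equality between the two versions of (9):

$$
\det\Big(zI+L_P+\sum_jt_j\mathbf e_{p_j}\mathbf e_{p_j}^{\top}\Big)=\det\Big(zI+L'_{P'}+\sum_jt_j\mathbf e_{p'_j}\mathbf e_{p'_j}^{\top}\Big). \tag{10}
$$

This holds for all positive rational $z$, so it is also an identity in $z$. Dividing the coefficient of the monomial $t_j$ by the term free of all $t_i$ gives

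$$
[(zI+L_P)^{-1}]_{p_jp_j}=[(zI+L'_{P'})^{-1}]_{p'_jp'_j}.
$$

Apply (2) and Lemmas 3 and 4 to the path $P$, rooted at $p_j$, with its generic weights $\alpha$. We obtain an isomorphism of weighted paths $\tau_j:P\to P'$ with $\tau_j(p_j)=p'_j$.

If $d\ge2$, there is only one such isomorphism of weighted paths, because the weights are distinct. So all $\tau_j$ equal $\tau_1$.

If $d=1$ and $j\ne1$, the coefficient of $t_1t_j$ on the left of (10) is $0$ when $p_1=p_j$ and $1$ otherwise. Hence $p_1=p_j$ if and only if $p'_1=p'_j$.

In both cases $\tau_1(p_j)=p'_j$ for every $j$. So $\tau_1$ and the branch isomorphisms of Step 3 combine into an isomorphism $\sigma$ of weighted trees. It maps the ends of $P$ to the ends of $P'$, that is, $\sigma(\{r,s\})=\{r,s\}$.

**Step 5: several sensors.** Let $|S|\ge2$. At most one $s\in S$ makes $(T,r,\{s\})$ exceptional. Every other $s\in S$ gives an isomorphism $\sigma_s$ that preserves $\{r,s\}$. Since the weights are distinct, two such isomorphisms differ by an automorphism that preserves every edge. For $n\ge3$, this automorphism is the identity. So all $\sigma_s$ equal one map $\sigma$.

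If an exceptional $s$ is present, then $T$, and hence $T'$, is a path. By (5), the relative degree of $H_s$ is one more than the distance from $r$ to $s$. So $r$ and $s$ are also the ends of $T'$, and $\sigma$ preserves $\{r,s\}$. ∎

Define the group

$$
\Gamma_S=\{\sigma\in\operatorname{Aut}(T):\ \sigma(\{r,s\})=\{r,s\}\text{ for all }s\in S\}.
$$

**Corollary 1.** *Let $n\ge3$ and let $S$ be nonempty. A generic $W$ is globally identifiable from $S$ if and only if $\Gamma_S$ is trivial. Outside the exceptional case, exactly $|\Gamma_S|$ positive weight vectors on $T$ give the same data as a generic $W$.*

*Proof.* Outside the exceptional case, apply Theorem 2 with $T'=T$. Distinct automorphisms give distinct rearrangements of $W$, as in Step 5. In the exceptional case, the reversal of the path lies in $\Gamma_S$. It changes $W$ and preserves the data, so both sides of the equivalence fail. ∎

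### B. Number of Sensors Needed

Group the children of each node $v$ into classes, according to the isomorphism type of their unweighted rooted subtrees. Define recursively

$$
f(v)=\sum_{\text{classes }C}\max\{|C|\,f(c_C),\ |C|-1\}, \tag{11}
$$

where $c_C$ is any member of $C$. In particular, $f=0$ at leaves. This is a rooted version of the fixing number, whose computation on trees is known [13], [14].

**Algorithm 2** (placement for generic weights). Start at $v=r$, and treat each class $C$ of children of $v$ as follows.

1. If $f(c_C)=0$, place sensors on all but one member of $C$.
2. If $f(c_C)>0$, repeat the procedure at each member of $C$.

This selects $f(r)$ nodes. The cases $f(r)\le1$ may need the adjustments described in the following proof.

**Proposition 2.** *Let $n\ge3$. The minimum number of sensors from which generic weights are globally identifiable is $\max\{1,f(r)\}$, with one exception. If Algorithm 2 selects a single node, that node is a leaf, and some automorphism exchanges it with $r$, then the minimum is two.*

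*Proof.* Say that a set $X\subseteq T_v$ *fixes* $T_v$ if the identity is the only automorphism of $T_v$ that fixes $v$ and every node of $X$. This happens exactly when both of the following hold:

- $X\cap T_c$ fixes $T_c$ for every child $c$ of $v$;
- each class contains at most one child whose subtree is disjoint from $X$.

By induction, the smallest such set has $f(v)$ elements, and Algorithm 2 finds one for $v=r$.

If $\Gamma_S$ is trivial, then $S$ fixes $T$. The converse holds when $r\in S$ or $|S|\ge2$, because every element of $\Gamma_S$ then fixes $r$. By Corollary 1, the output of Algorithm 2 is therefore optimal when $f(r)\ge2$, and $\{r\}$ is optimal when $f(r)=0$.

Let $f(r)=1$, and let $c$ be the selected node. By (11), its class has exactly one other member $\tilde c$. A singleton $\{s\}$ fixes $T$ exactly when $s\in T_c\cup T_{\tilde c}$. Such a singleton has trivial $\Gamma_{\{s\}}$ unless an automorphism exchanges $r$ and $s$.

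Suppose that $c$ has a child $b$. If both $b$ and $c$ could be exchanged with $r$, they would lie in one orbit, and so be equally far from the center of $T$. Being adjacent, they would form its central edge. But the automorphism that swaps $T_c$ and $T_{\tilde c}$ moves this edge, a contradiction. So $\{b\}$ or $\{c\}$ identifies generic weights.

Suppose that $c$ is a leaf. The only candidate singletons are $\{c\}$ and $\{\tilde c\}$, and both fail exactly when $c$ can be exchanged with $r$. In that case $\{r,c\}$ works. ∎

## VI. Examples

### A. Comparison of Sensor Counts

A comb with $k$ teeth is a path on $k$ nodes, called the spine, with one leaf attached to each node. A spider is a union of paths, called legs, that share one end. Propositions 1 and 2 give the following counts, for $k\ge2$ and $n\ge3$.

| Tree | Input | Placement of [1] | Algorithm 1 (all weights) | Minimum (generic weights) |
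|---|---|---|---|---|
| Comb with $k$ teeth | End of spine | $k$ | $1$ | $1$ |
| Spider with legs of lengths $1,\dots,k$ | Shared end | $k$ | $k-1$ | $1$ |
| Complete binary tree of depth $k$ | Top node | $2^k$ | $2^k$ | $2^{k-1}$ |
| Star on $n$ nodes | Center | $n-1$ | $n-2$ | $n-2$ |

For $k\ge3$ the spider has no symmetry, so any single input and any single sensor identify generic weights. The last row recovers the minimum for stars found in [1, Proposition 2].

### B. Generic Weights versus All Weights

In example (1), $\Gamma_S$ is trivial, but the two legs share the characteristic polynomial $z^2+3z+1$. This violates (N1), and the legs can be exchanged without changing any measured signal. So genericity cannot be removed from Corollary 1. The same example shows that condition (ii) of Theorem 1 cannot in general allow two unmeasured non-leaf children, even when every leaf is measured.

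## VII. A Note on Path Graphs

The exceptional case must be excluded from Theorem 2. For a path on four nodes, driven at one end and measured at the other,

$$
H_s=\frac{w_1w_2w_3}{z^4+2(w_1+w_2+w_3)z^3+\big(3w_2(w_1+w_3)+4w_1w_3\big)z^2+4w_1w_2w_3z}.
$$

The motivating example of [1] has $H_s=4.5/(z^4+12z^3+33z^2+18z)$. Matching coefficients gives

$$
w_1+w_3=6-w_2,\qquad w_1w_3=\frac{9}{2w_2},\qquad (w_2-1)(w_2-2)(w_2-3)=0 .
$$

Each value of $w_2$ gives a quadratic equation for $w_1$ with two distinct positive roots. There are thus six positive solutions, while $|\Gamma_S|=2$. All the roots involved are simple, so six solutions persist on an open set of weights, which contains generic vectors.

By Theorem 2, the end-to-end path is the only configuration on a tree in which generic weights can have an ambiguity not explained by an automorphism.

## VIII. Conclusions

For generic weights on a single-input tree with at least three nodes, global identifiability holds exactly when $\Gamma_S$ is trivial, and Proposition 2 gives the minimum number of sensors. Outside the end-to-end path, the data also determine the tree up to isomorphism. For arbitrary positive weights, Theorem 1 strictly extends the sufficient condition of [1]. We have not obtained a necessary and sufficient condition in that setting. Example (1) shows that such a condition must account for coincidences between branch spectra as well as for automorphisms.

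## References

[1] S. Nabavi, A. Chakrabortty, and P. P. Khargonekar, "A global identifiability condition for consensus networks with tree graphs," arXiv:1412.0684, 2014.

[2] S. Nabavi and A. Chakrabortty, "A graph-theoretic condition for global identifiability of weighted consensus networks," *IEEE Trans. Automat. Control*, vol. 61, pp. 497–502, 2016.

[3] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Identifiability of undirected dynamical networks: A graph-theoretic approach," *IEEE Control Syst. Lett.*, vol. 2, pp. 683–688, 2018.

[4] D. Burgarth and K. Maruyama, "Indirect Hamiltonian identification through a small gateway," arXiv:0903.0612, 2009.

[5] E. Blåsten, H. Isozaki, M. Lassas, and J. Lu, "Gel'fand's inverse problem for the graph Laplacian," arXiv:2101.10026, 2021.

[6] H. Gernandt and J. Rohleder, "A Calderón type inverse problem for tree graphs," arXiv:2002.03670, 2020.

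[7] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," arXiv:1803.05885, 2018.

[8] C. Bortner, E. Gross, N. Meshkat, A. Shiu, and S. Sullivant, "Identifiability of linear compartmental tree models and a general formula for input-output equations," *Adv. Appl. Math.*, vol. 146, 2023.

[9] A. Leal Duarte, "Construction of acyclic matrices from spectral data," *Linear Algebra Appl.*, vol. 113, pp. 173–182, 1989.

[10] M. Grewal and K. Glover, "Identifiability of linear and nonlinear dynamical systems," *IEEE Trans. Automat. Control*, vol. 21, pp. 833–837, 1976.

[11] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," arXiv:1704.01677, 2017.

[12] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.

[13] D. Erwin and F. Harary, "Destroying automorphisms by fixing nodes," *Discrete Math.*, vol. 306, pp. 3244–3252, 2006.

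[14] J. Cáceres, D. Garijo, M. L. Puertas, and C. Seara, "On the determining number and the metric dimension of graphs," *Electron. J. Combin.*, vol. 17, R63, 2010.
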